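# Shallow Hyperbolic Tangent Networks Exceed the $O(h^n)$ Bound on Topological Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Betti numbers of a decision region measure how intricate a neural classifier can be. Bianchini and Scarselli proposed that, with $n$ inputs and one layer of $h$ hidden units, they grow as $O(h^n)$, and left the hyperbolic tangent as the main open case. We show that this bound is false for the hyperbolic tangent, in every input dimension and for every Betti number. Explicit networks with zero hidden biases and integer hidden weights reach the order $(h\ln h)^n$, whereas arctangent networks have at most $(4h)^n$ bounded components. The extra factor is gained again in each further layer. For one input, we prove that $h\ln h$ is the exact order among networks with zero hidden biases, polynomially spread weights, and a prescribed margin. Finally, the linear bound for one input fails for every analytic activation whose derivative is meromorphic with infinitely many poles.**

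***Index Terms*— Betti numbers, hyperbolic tangent, Lambert series, shallow neural networks, topological complexity.**

## I. Introduction

A COMMON way of comparing neural architectures is to count the components and the holes of the sets that they can recognize. Bianchini and Scarselli [1] made this precise by attaching to a network $\mathcal N$ the Betti numbers of its positive region $S_{\mathcal N}$. They summarized their findings in two statements: the sum of these numbers can be exponential in the number $h$ of hidden units for deep networks, while it is $O(h^n)$ for networks with $n$ inputs and one hidden layer.

The order $h^n$ is that of the number of cells cut out by $h$ hyperplanes. It is therefore what one expects if a sigmoidal unit is just a smoothed threshold, and it is attained by every sigmoid [1, Theorem 7]. An upper bound polynomial in $h$ was derived in [1] for the arctangent. The hyperbolic tangent was left open, and the difference between the two functions was attributed to the method of proof.

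In this paper, we show that the two activations really differ. For $x>0$, a layer of hyperbolic tangent units without biases computes, up to a constant, a series
$$G(x)-G(2x)+G(3x)-G(4x)+\cdots \tag{1}$$
where $G$ is an arbitrary sum of $h$ decaying exponentials. The function $G$ has fewer than $h$ zeros, but its dilated copies cost no further units. We choose $G$ so that these copies supply order $h$ oscillations at each of order $\ln h$ scales. Replicating a behavior over many input regions was identified in [1] as the source of the power of depth. Thus, a single layer can already do some of it.

Table I lists the bounds, and the following two propositions summarize them.

*Proposition 1:* For every $n$, each of the Betti numbers $b_0,\dots,b_{n-1}$ of a shallow hyperbolic tangent network can grow as $\Omega((h\ln h)^n)$. In particular, the bound $O(h^n)$ does not hold.

*Proposition 2:* The failure is tied to the complex singularities of the activation $\sigma$. The number of bounded components is $O(h^n)$ if $\sigma'$ is rational. Already for $n=1$, this bound fails if $\sigma'$ is meromorphic with infinitely many poles.

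TABLE I

BOUNDS FOR A FIXED NUMBER $n$ OF INPUTS. SHALLOW NETWORKS HAVE $h$ HIDDEN UNITS, AND DEEP NETWORKS HAVE $l$ HIDDEN LAYERS OF $nw$ UNITS

| Inputs | Hidden layers | Activation and restrictions | Quantity | Bound |
|---|---|---|---|---|
| | | *Upper bounds* | | |
| $n$ | 1 | arctan | bounded components | $(4h)^n$ |
| 1 | 1 | tanh, as in Corollary 1 | alternations with margin | $O(h\ln h)$ |
| | | *Lower bounds* | | |
| $n$ | 1 | tanh | any $b_i$ | $\Omega((h\ln h)^n)$ |
| $n$ | 1 | tanh, parameters $O(h^2)$ | any $b_i$ | $\Omega((h\ln\ln h)^n)$ |
| $n$ | $l$ | tanh | any $b_i$ | $(c_nw\ln w)^{nl}$ |
| 1 | 1 | $\sigma'$ with infinitely many poles | $b_0$ | $\omega(h)$ |

These results settle the bound $O(h^n)$ negatively. They do not settle the weaker and harder assertion that, for every fixed $n$, the Betti numbers are bounded by some polynomial in $h$.

Section II fixes the notation, and Section III states the theorems. Section IV relates them to earlier work, and Section V concludes. All proofs are in the Appendix.

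## II. Notation

### A. Networks

We consider layered feedforward networks with one linear output. A network is *shallow* if it has one hidden layer, in which case it implements
$$f_{\mathcal N}(x)=c_0+\sum_{k=1}^h c_k\,\sigma(a_k\cdot x+d_k),\qquad x\in\mathbb R^n .$$
The $a_k$ are the hidden weights, the $d_k$ the hidden biases, and the $c_k$ the output parameters. The network is *centered* if all $d_k$ vanish. For $n=1$, its *spread* is the ratio between the largest and the smallest nonzero $|a_k|$. Since
$$\frac1{e^u+1}=\frac{1-\tanh(u/2)}2 \tag{2}$$
our results on tanh carry over to the logistic function.

### B. Betti Numbers and Alternations

Let $S_{\mathcal N}=\{x\in\mathbb R^n\mid f_{\mathcal N}(x)\ge0\}$. The Betti number $b_i(S_{\mathcal N})$ is the rank of its $i$th singular homology group [2]. In particular, $b_0$ counts its components.

Let $f:\mathbb R\to\mathbb R$ be bounded and not identically zero, and let $0<\gamma\le1$. A *$\gamma$-alternation* of length $q$ is a sequence $x_1<\dots<x_q$ on which $f$ has alternating signs and satisfies $|f(x_j)|\ge\gamma\sup_{\mathbb R}|f|$.

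The letter $C$ denotes positive absolute constants, which may change from line to line.

## III. Theoretical Results

### A. Upper Bounds

The first bound serves as a term of comparison. It follows quickly from the observation, made in [1], that a shallow arctangent network has a rational gradient.

*Theorem 1:* Let $\sigma'$ be a quotient of real polynomials of degree at most $r$, where $r\ge1$ and the denominator has no real zeros. For a shallow network with $n$ inputs, $h$ hidden units, and activation $\sigma$, the set $S_{\mathcal N}$ has at most $(2rh)^n$ bounded components. For the arctangent, this is $(4h)^n$.

The second bound limits what the series (1) can do. It places no restriction on the output parameters.

*Theorem 2:* Let $\mathcal N$ be a centered shallow tanh network with one input, $h$ hidden units, and spread at most $A$. Put $\Lambda=h+\ln(A/\gamma)$. Then every $\gamma$-alternation of $f_{\mathcal N}$ has length at most
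$$C\Lambda\ln(2A\Lambda).$$

### B. Lower Bounds

The next theorem is our main result.

*Theorem 3:* For every $n\ge1$, there are $c_n>0$ and $w_n$ with the following property. For all $w\ge w_n$, $l\ge1$, and $0\le i\le n-1$, some tanh network with $n$ inputs and $l$ hidden layers of $nw$ units satisfies
$$b_i(S_{\mathcal N})\ge(c_n\,w\ln w)^{nl}.$$
In addition:

1) for $i=0$, the bound holds for the number of bounded components;
2) the bound holds for the set $\{g\ge0\}$ whenever $g$ is continuous and $\sup|g-f_{\mathcal N}|<1/2$;
3) for $l=1$, the network is centered, and each hidden unit reads a single input with a weight in $\{1,\dots,w\}$.

Taking $l=1$ and $w=\lfloor h/n\rfloor$ gives Proposition 1. By Theorem 1, a shallow arctangent network needs $\Omega(h\ln h)$ units to produce as many bounded components.

For one input, the construction is optimal within a natural class.

*Corollary 1:* Fix $\kappa\ge1$, and let $2^{-h}\le\gamma\le h^{-2}$. Among centered shallow tanh networks with one input, $h$ hidden units, and spread at most $h^\kappa$, the longest $\gamma$-alternation has length $\Theta(h\ln h)$ as $h\to\infty$.

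With depth, the gain accumulates and separates tanh from the rectified linear unit (ReLU).

*Corollary 2:* For $i=0$, the network of Theorem 3 has at least $((c_n/e)\ln w)^{nl}$ times as many components as any ReLU network with the same architecture. For $l=\lceil\ln w\rceil$, this ratio is superpolynomial in the number of units.

The output weights in Theorem 3 may be exponential in $w$. However, the bound $O(h^n)$ fails without such weights too.

*Theorem 4:* Fix $n$ and $0\le i\le n-1$. There are shallow tanh networks with $n$ inputs and $h$ hidden units, all of whose weights and biases are $O(h^2)$ in absolute value, such that
$$b_i(S_{\mathcal N})\in\Omega\big((h\ln\ln h)^n\big).$$
Properties 1) and 2) of Theorem 3 hold for them as well.

Finally, the phenomenon extends to many other activations.

*Theorem 5:* Let $\sigma$ be real analytic on $\mathbb R$, and suppose that $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles. Then there are centered shallow networks $\mathcal N_h$, with one input, $h$ hidden units, and activation $\sigma$, such that
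$$\lim_{h\to\infty}b_0(S_{\mathcal N_h})/h=\infty .$$

Examples include the softplus $\ln(1+e^u)$, the SiLU $u/(1+e^{-u})$, and the sigmoid $\arctan(\sinh u)$.

## IV. Related Literature and Discussion

The general upper bounds of [1] rest on the theory of Pfaffian functions [3], [4], and they are exponential in $h^2$ even for a single tanh layer. Gharesifard [5] obtains further weight-independent bounds for smooth networks. Bickerton *et al.* [6] show that Khovanskiĭ's underlying estimate is asymptotically sharp in its degree parameters, and they leave open its dependence on the chain length, which corresponds to $h$.

The closest work is that of Lezeau and Lotz [7]. For shallow sigmoid networks whose hidden weights are bounded integer multiples of a common unit, they derive bounds on the decision boundary that are polynomial in the width, for a fixed bound on those integers. In our construction, the integers grow with the width. Theorem 3 shows that, for Betti numbers, no estimate of order $h^n$ can be uniform in their size.

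Several neighboring results agree with the order $h^n$. With one input, a tanh network whose hidden weights all equal $a$ is a rational function of $e^{2ax}$ of degree at most $h$. A linear combination of $h$ Gaussians with distinct variances has at most $2h-2$ zeros [8], so the error function also gives linearly many sign changes. For sparse polynomial systems, which [1] relates to shallow networks, Bihan's recent construction [9] has $\binom{n+k}{n}$ positive solutions with $n+k+1$ monomials, again of order $k^n$.

For piecewise polynomial activations, the effect of depth is much better understood. Linear regions are counted in [10] and [11], oscillations in [12], and Betti numbers of ReLU networks in [13]. Corollary 2 shows that the bound obtained by counting linear regions does not transfer to tanh, even up to a constant factor per layer.

Our tools are classical. Series such as (1) are Lambert series, and their inversion by the Möbius function is standard [14]. The estimate for exponential sums in the proof of Theorem 2 is of the kind used for Müntz polynomials [15]. Theorem 5 uses Pólya's observation that high derivatives of a meromorphic function are governed by the nearest pole [16]. Summing a one-input network over the coordinates and composing it with itself both come from [1]. Our contribution is the use of dilations to obtain superlinearly many oscillations from one layer, with the equal amplitudes needed in several dimensions, together with the matching upper bound.

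## V. Conclusions

The hyperplane count $h^n$ does not describe shallow sigmoidal networks in general. With the hyperbolic tangent, every Betti number can exceed it by a factor $(\ln h)^n$, and each further layer contributes a similar factor. Two sigmoids with nearly identical graphs can therefore have different orders of topological complexity. It remains to determine how large the excess can be when biases and margins are unrestricted.

## Appendix

### A. Proof of Theorem 1

Write $f=f_{\mathcal N}$. After clearing denominators, the set $Z=\{\nabla f=0\}$ is defined by polynomials of degree at most $d=rh$. By Milnor's theorem [17], such a set has at most $d(2d-1)^{n-1}$ components. Any two points of a component of $Z$ are joined within $Z$ by a piecewise smooth path, so $f$ is constant on that component.

A bounded component $K$ of $S_{\mathcal N}$ is compact. Let $x^*$ maximize $f$ on $K$. Then $x^*\in Z$, since otherwise a short step along the gradient would stay in $K$ and increase $f$. The component of $Z$ through $x^*$ is contained in $K$. Hence, distinct bounded components contain distinct components of $Z$. ■

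### B. Proof of Theorem 2

We may assume that $f=f_{\mathcal N}$ is not constant and that $\sup_{\mathbb R}|f|=1$. Merge units with equal $|a_k|$, remove those with $a_k=0$, and rescale the input. By (2),
$$f=c_\infty+g,\qquad g(x)=\sum_k\frac{c_k}{e^{a_kx}+1}$$
with at most $h$ distinct numbers $a_k\in[1,A]$ and new coefficients $c_k$. Since $c_\infty=f(+\infty)$, we have $|g|\le2$ on $\mathbb R$. Define
$$G(y)=\sum_kc_ke^{-a_ky},\qquad R(s)=\sum_k\frac{c_k}{s-a_k}$$
and put $M=\|G\|_{L^2(0,\infty)}$ and $K=2A\,3^h$.

*Step 1: Bounds in terms of $M$.* For real $t$, we have $R(\mathrm it)=-\int_0^\infty G(y)e^{\mathrm ity}dy$. Plancherel's theorem gives $\int|R(\mathrm it)|^2dt=2\pi M^2$. The rational function
$$\widetilde R(s)=R(s)\prod_k\frac{s-a_k}{s+a_k}$$
has no poles in the right half-plane, vanishes at infinity, and has the same modulus as $R$ on the imaginary axis. By Cauchy's formula and the Cauchy–Schwarz inequality, $|\widetilde R(s)|\le M/\sqrt{2\operatorname{Re}s}$ for $\operatorname{Re}s>0$.

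Let $\Gamma$ be the boundary of the trapezoid $\{1/2\le\operatorname{Re}s\le2A,\ |\operatorname{Im}s|\le\operatorname{Re}s\}$. Its length is at most $4\pi A$. For $a\in[1,A]$, the ratio $|s+a|/|s-a|$ is at most $3$ on the vertical sides and at most $\cot(\pi/8)<3$ on the other two. Thus, $|R|\le3^hM$ on $\Gamma$.

Let
$$U=\{z:|z|\le1/(2A)\}\cup\{z:|\arg z|\le\pi/12\}.$$
For $z\in U$ and $s$ in the trapezoid, $u=sz$ satisfies $|u|\le\sqrt2$ or $|\arg u|\le\pi/3$. On this set, $|1/(e^u+1)|\le Ce^{-\operatorname{Re}u}$. The residue formulas
$$G(z)=\frac1{2\pi\mathrm i}\oint_\Gamma R(s)e^{-sz}ds,\qquad g(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{R(s)}{e^{sz}+1}ds$$
therefore give, for $x\ge0$ and $z\in U$,
$$|G(x)|\le KM,\qquad|g(z)|\le CKM,\qquad|g(x)|\le CKMe^{-x/2}. \tag{3}$$

*Step 2: A bound on $M$.* Taking the geometric mean of $|g|\le2$ and the last inequality in (3) yields $|g(x)|\le C\sqrt{KM}\,e^{-x/4}$ for $x\ge0$.

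Expanding geometric series gives $g(x)=\sum_{j\ge1}(-1)^{j-1}G(jx)$ for $x>0$. The sequence $(-1)^{j-1}$ has Dirichlet series $(1-2^{1-s})\zeta(s)$. Its inverse under Dirichlet convolution is thus
$$\beta_j=\sum_{2^r\mid j}2^r\mu(j/2^r),\qquad|\beta_j|\le2j$$
where $\mu$ is the Möbius function. The relevant double series converges absolutely, so $G(y)=\sum_j\beta_jg(jy)$ for $y>0$. Since $\sum_jje^{-jt}\le t^{-2}$ for $t>0$, we obtain
$$|G(y)|\le C\sqrt{KM}\,y^{-2}.$$
Use this estimate for $y\ge y_0=1/(2K^2)$, and (3) for $y\le y_0$. Then
$$M^2\le\tfrac12M^2+CKMy_0^{-3}$$
and hence $M\le CK^7$. Consequently, $|f|\le CK^8$ on $U$, and $|g(x)|\le CK^8e^{-x/2}$ for $x\ge0$.

*Step 3: Counting.* Notice that $\ln(CK^8/\gamma)\le C\Lambda$. There is thus an $X\le C\Lambda$ such that $|g|<\gamma$ on $[X,\infty)$. This half-line contains at most one point of the alternation.

Cover $[0,X]$ by $[0,1/(10A)]$ and at most $C\ln(2A\Lambda)$ intervals of the form $[x,1.05x]$. For each interval $I$ of the cover, every disk of radius $4|I|$ centered in $I$ lies in $U$. Suppose that $I$ contains $q\ge1$ points of the alternation. Then $f$ has at least $q-1$ zeros within distance $|I|$ of a point of $I$ where $|f|\ge\gamma$. Jensen's formula gives
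$$(q-1)\ln4\le\ln(CK^8/\gamma)\le C\Lambda .$$
Summing over the cover bounds the number of nonnegative points of the alternation. The negative ones are handled by the same argument, applied to the centered network $f(-x)$. ■

### C. Proof of Theorem 3

We first show that a centered network can imitate a Dirichlet kernel whose order, $\lfloor1/x\rfloor$, depends on the input.

*Lemma 1:* Let $w$ be sufficiently large, and put $T=w/6$. There is a real polynomial $P(z)=\sum_{k=1}^wp_kz^k$, with $|P|\le2$ on $[0,1]$, such that
$$F(x)=1-2\sum_{k=1}^w\frac{p_k}{e^{kx}+1}=1-P(1)+\sum_{k=1}^wp_k\tanh\frac{kx}2 \tag{4}$$
has the following properties.

1) $|F|\le11w$ on $\mathbb R$.
2) If $J$ is an integer with $1\le J\le w^{1/3}$, if $x\in X_J=\big[\frac1{J+3/4},\frac1{J+1/4}\big]$, and if $\cos(Tx/2)\ne0$, then
$$\left|F(x)-(-1)^J\,\frac{\cos\big((J+\frac12)Tx\big)}{\cos(Tx/2)}\right|\le Cw^{-2}. \tag{5}$$

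*Proof:* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Define the truncated wave
$$G_0(y)=\chi\big(\sqrt w\,(y-1)\big)\cos(Ty),\qquad y\ge0 .$$
We approximate it by a polynomial in $e^{-y}$. For $|\theta|<\pi$, let $y(\theta)=-2\ln\cos(\theta/2)$, so that $e^{-y(\theta)}=(1+\cos\theta)/2$. The function $H(\theta)=e^{y(\theta)}G_0(y(\theta))$ is even and smooth. It is supported in the fixed compact interval where $y(\theta)\le2$, and so it extends to a smooth $2\pi$-periodic function.

For $k\neq0$, its $k$th Fourier coefficient is the sum of the two integrals
$$\frac1{4\pi}\int\alpha(\theta)e^{-\mathrm ik\Phi_\pm(\theta)}d\theta$$
where
$$\alpha=e^{y}\chi\big(\sqrt w\,(y-1)\big),\qquad\Phi_\pm(\theta)=\theta\pm\frac Tk\,y(\theta).$$
On the support, $|y'|=\sqrt{e^y-1}<3$. Hence, for $|k|\ge w$, we have $\Phi_\pm'\ge1/2$, and each derivative of $\Phi_\pm$ is bounded independently of $k$ and $w$. The $r$th derivative of $\alpha$ is $O(w^{r/2})$ for each fixed $r$. Eight integrations by parts bound the coefficient by $Cw^4|k|^{-8}$.

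It follows that the Fourier partial sum of degree $w-1$ approximates $H$ uniformly within $Cw^{-3}$. This sum is real and even, so it is a real polynomial of degree at most $w-1$ in $\cos\theta$, and hence in $z=e^{-y}$. Multiplying it by $z$ gives a polynomial $P$ of the required form, with
$$|P(e^{-y})-G_0(y)|\le Cw^{-3}e^{-y},\qquad y\ge0. \tag{6}$$
In particular, $|P|\le2$ on $[0,1]$ and $|1-P(1)|\le1$ for large $w$.

For $x>0$, expanding the geometric series in (4) gives
$$F(x)=1-2\sum_{j\ge1}(-1)^{j-1}P(e^{-jx}). \tag{7}$$
Grouping consecutive terms in pairs bounds the sum by the total variation of $P$ on $[0,1]$. This is at most $4w$, because $P$ has at most $w$ intervals of monotonicity. Since $F-F(0)$ is odd and $|F(0)|\le1$, property 1) follows.

Now let $x\in X_J$. Then $Jx\le1-x/4$ and $(J+1)x\ge1+x/4$. Also, $x/4\ge w^{-1/2}$ for large $w$. Therefore, $G_0(jx)=\cos(jTx)$ for $j\le J$, and $G_0(jx)=0$ for $j>J$. By (6), replacing each $P(e^{-jx})$ by $G_0(jx)$ changes (7) by at most $Cw^{-3}/x\le Cw^{-2}$. Finally,
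$$1-2\sum_{j=1}^J(-1)^{j-1}\cos(ju)=(-1)^J\,\frac{\cos\big((J+\frac12)u\big)}{\cos(u/2)}$$
as is seen by multiplying by $\cos(u/2)$ and telescoping. Taking $u=Tx$ proves (5). ■

For $0<\varepsilon\le1/2$, call $[s_1,t_2]$ an *$\varepsilon$-pattern* of a continuous function $\Psi$ if $|\Psi|\le1+\varepsilon$ on this interval and there are points $s_1<t_1<s_2<t_2$ with
$$\Psi(s_1),\Psi(s_2)\le-1+\varepsilon,\qquad\Psi(t_1),\Psi(t_2)\ge1-\varepsilon .$$

*Lemma 2:* For each such $\varepsilon$, there is $c(\varepsilon)>0$ such that, for all sufficiently large $w$, the function $F$ has at least $c(\varepsilon)\,w\ln w$ disjoint $\varepsilon$-patterns in $(0,1/2)$.

*Proof:* Choose $\delta\in(0,\pi/2)$ with $1/\cos\delta=1+\varepsilon/2$. Call an interval *good* if it has the form $\{x:|x-2\pi q/T|\le2\delta/T\}$ for an integer $q$. Good intervals are disjoint. On each of them, $\cos(Tx/2)$ has constant sign, and its reciprocal has modulus between $1$ and $1+\varepsilon/2$.

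Let $w^{1/6}\le J\le w^{1/3}$, with $w$ large. The intervals $X_J$ are disjoint, lie in $(0,1/2)$, and have length at least $1/(3J^2)$. Each $X_J$ thus contains at least
$$\frac T{6\pi J^2}-2\ge\frac T{20J^2}$$
good intervals.

A good interval spans at least $2\delta J/\pi$ periods of $\cos((J+\frac12)Tx)$. It therefore contains at least $\delta J/5$ blocks of three periods with disjoint interiors. The interior of each block contains four consecutive extrema of this cosine, starting with whichever sign we prescribe. Once the error in (5) is at most $\varepsilon/2$, the appropriate four extrema define an $\varepsilon$-pattern of $F$. The number of patterns is at least
$$\frac{\delta T}{100}\sum_{w^{1/6}\le J\le w^{1/3}}\frac1J\ \ge\ \frac{\delta}{4200}\,w\ln w .\qquad■$$

*Lemma 3:* If $F$ has $N$ disjoint $\varepsilon$-patterns in $(0,1/2)$, then its $l$-fold composition $F_l$ has $N^l$ such patterns.

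*Proof:* We use induction on $l$. Take a pattern of $F$, with points $s_1<t_1<s_2<t_2$, and a pattern $I'\subset(0,1/2)$ of $F_{l-1}$, with points $s_1'<t_1'<s_2'<t_2'$. Then $F(s_1)<s_1'$ and $F(t_1)>t_2'$.

Let $v$ be the first point of $[s_1,t_1]$ with $F(v)=t_2'$, and let $u$ be the last point before $v$ with $F(u)=s_1'$. Then $F([u,v])=I'$. By the intermediate value theorem, $F$ takes the values $s_1',t_1',s_2',t_2'$ at four increasing points that begin with $u$ and end with $v$. Thus, $[u,v]$ is a pattern of $F_{l-1}\circ F$. Different choices give disjoint intervals, since these either lie in disjoint patterns of $F$ or have disjoint images. ■

*Lemma 4:* Let $\varepsilon=1/(2n)$, and let $\Psi$ have $N$ disjoint $\varepsilon$-patterns. For $0\le i\le n-1$, put
$$f(x)=\sum_{k=1}^n\Psi(x_k)-(n-2i-1).$$
If $g$ is continuous and $\sup|g-f|<1/2$, then $S=\{g\ge0\}$ satisfies $b_i(S)\ge N^n$. For $i=0$, the set $S$ has at least $N^n$ bounded components.

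*Proof:* For each coordinate $k$, choose a pattern, with points $s_1^k<t_1^k<s_2^k<t_2^k$. The $N^n$ choices define disjoint boxes. In each box, consider the cubes
$$Q=\prod_{k\le i+1}[t_1^k,t_2^k]\times\prod_{k>i+1}\{t_1^k\},\qquad Q'=\prod_{k\le i}\{s_2^k\}\times\prod_{k>i}[s_1^k,s_2^k]$$
of dimensions $i+1$ and $n-i$, respectively.

On the boundary $\partial Q$, at least $n-i$ coordinates are $t$-points. Hence,
$$f\ge(n-i)(1-\varepsilon)-i(1+\varepsilon)-(n-2i-1)=\tfrac12 .$$
On $\partial Q'$, at least $i+1$ coordinates are $s$-points. Hence,
$$f\le(n-i-1)(1+\varepsilon)-(i+1)(1-\varepsilon)-(n-2i-1)=-\tfrac12 .$$
Thus, $\partial Q$ is an $i$-cycle in $S$, while $\partial Q'$ avoids $S$. The intersection number with $Q'$ therefore defines a homomorphism $H_i(S)\to\mathbb Z$.

The cycle $\partial Q$ meets the cube $Q'$ of its own box transversally, at the single point
$$(s_2^1,\dots,s_2^i,t_1^{i+1},\dots,t_1^n).$$
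It misses the cubes of all other boxes. The matrix of intersection numbers is thus diagonal with entries $\pm1$, and the $N^n$ cycles are independent.

For $i=0$, each $Q'$ is an $n$-dimensional cube that contains a point of $S$ and whose boundary avoids $S$. It therefore contains a bounded component. ■

*Proof of Theorem 3:* Let $c_n=c(1/(2n))$. By Lemmas 2 and 3, $\Psi(x)=F_l(2x)$ has at least $(c_nw\ln w)^l$ disjoint $\frac1{2n}$-patterns. By (4), it is implemented by $l$ hidden layers of $w$ tanh units, since the affine output of each copy of $F$ can be absorbed into the next layer. The first layer has weights $1,\dots,w$ and zero biases. Place $n$ copies side by side, one for each input, and apply Lemma 4. ■

### D. Proofs of Corollaries 1 and 2

In Corollary 1, we have $\Lambda=O(h)$, so Theorem 2 gives the upper bound. For the lower bound, take $F$ with $w=h$ and $\varepsilon=1/2$. It is centered and has spread at most $h$. The marked points of its patterns have alternating signs and satisfy $|F|\ge1/2$, while $\sup|F|\le11h$. They form a $\frac1{22h}$-alternation of length $\Omega(h\ln h)$, and $\gamma\le\frac1{22h}$ for large $h$. ■

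For Corollary 2, we use the standard count of linear regions [11]. On a convex region where the preceding layers are affine, a layer of $nw$ ReLU units introduces at most $nw$ hyperplanes. These cut the region into at most $\sum_{j\le n}\binom{nw}j\le(ew)^n$ cells. Hence, $\mathbb R^n$ is covered by at most $(ew)^{nl}$ closed convex sets on which the output is affine. The positive region meets each of them in a convex set, so $b_0\le(ew)^{nl}$. Comparison with Theorem 3 gives the ratio. For $l=\lceil\ln w\rceil$, this ratio is $w^{\Omega(\ln\ln w)}$. ■

### E. Proof of Theorem 4

Let $w=\lfloor h/n\rfloor$, $m=\lfloor\log_6w\rfloor$, $q=\lfloor w/(m+1)\rfloor$, and $\varepsilon=1/(2n)$. Apply Lemmas 1 and 2 with $m$ in place of $w$. For large $h$, we obtain $P$ and $F$, where $F$ has $\Omega(m\ln m)$ disjoint $\frac\varepsilon2$-patterns in $(0,1/2)$.

The unit circle lies within the ellipse $|z|+|z-1|\le3$. Bernstein's inequality for polynomials on ellipses [15] gives $|P|\le2(3+\sqrt8)^m$ there. By Cauchy's estimate, $|p_k|\le2\cdot6^m\le2w$. Define
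$$E(x)=\sum_{k=1}^mp_k\tanh\frac{kx}2-P(1)\tanh\frac{x-w}2 .$$
Since $\sum_kp_k=P(1)$, we have $|E(x)|\le Cw^2e^{-w}$ for $|x|\ge2w$. On $[0,1]$, equation (4) shows that $1-2P(1)+E$ differs from $F$ by at most $Ce^{-w}$. Put
$$\Psi(x)=1-2P(1)+\sum_{r=0}^{q-1}E(x-3wr).$$
On $[3wr,3wr+1]$, with $0\le r<q$, this function differs from $F(x-3wr)$ by at most $Cw^3e^{-w}$, which is below $\varepsilon/2$ for large $h$. So $\Psi$ has $\Omega(qm\ln m)=\Omega(w\ln\ln w)$ disjoint $\varepsilon$-patterns.

The function $\Psi$ uses $q(m+1)\le w$ units. Its hidden weights are at most $m$, its hidden biases are $O(mwq)=O(w^2)$, and its output parameters are $O(w)$. Lemma 4 completes the proof. ■

### F. Proof of Theorem 5

Consider
$$\phi(v)=\frac d{dv}\sigma(e^v)=e^v\sigma'(e^v).$$
This function is meromorphic on $\mathbb C$, real on $\mathbb R$, and free of real poles. Its poles come in conjugate pairs. Since $\sigma'$ has poles of arbitrarily large modulus, $\phi$ has poles with $0<\operatorname{Im}v\le\pi$ and arbitrarily large real part.

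For real $v$, let $\rho(v)$ be the distance to the nearest pole. Then $\rho$ is positive and $1$-Lipschitz, and $\liminf_{v\to\infty}\rho(v)\le\pi$. Outside a discrete set of values of $v$, the nearest pole $p(v)$ in the upper half-plane is unique and locally constant. There, define $\theta(v)=\arg(p(v)-v)\in(0,\pi)$. Direct differentiation gives
$$\rho'=-\cos\theta,\qquad\theta'=\frac{\sin\theta}{\rho}>0 .$$

*Step 1: $\int_0^\infty\theta'(v)\,dv=\infty$.* Locally, $\rho$ is the minimum of finitely many smooth functions. Hence $\rho'$ can only jump downward, and so can $\theta$. If the integral were finite, the bounded function $\theta$ would have bounded variation on $[0,\infty)$, and therefore a limit $\theta_\infty$.

If $\theta_\infty\ne\pi/2$, then $\rho'$ has a nonzero limit. This contradicts either $\rho>0$ or $\liminf\rho\le\pi$. If $\theta_\infty=\pi/2$, then $\theta'(v)\ge1/(2(v+\rho(0)))$ for large $v$, and the integral diverges after all.

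*Step 2: Sign changes of high derivatives.* Fix $V>0$. By Step 1, there are finitely many disjoint compact intervals, on each of which the nearest upper pole is unique and constant, and over which $\theta$ increases by at least $V$ in total.

Let $I$ be one of them, with pole $p$ of order $q$. Subtract from $\phi$ its principal parts at $p$ and $\bar p$. For some $\eta>0$, the remainder is holomorphic and uniformly bounded on the disks of radius $(1+\eta)\rho(v)$ centered at $v\in I$. Differentiate the principal parts, and apply Cauchy's estimate to the remainder. Uniformly on $I$, as $k\to\infty$,
$$\frac{\phi^{(k)}(v)}{k!}=\frac{k^{q-1}}{\rho(v)^{k+q}}\Big(\alpha\cos\big((k+q)\theta(v)-\beta\big)+o(1)\Big)$$
with constants $\alpha>0$ and $\beta\in\mathbb R$. Summing over the intervals, $\phi^{(k)}$ has at least $kV/4$ sign changes for all sufficiently large $k$.

*Step 3: Realization.* With $x=e^v$,
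$$\phi^{(k)}(v)=\lim_{\tau\to0}\ \tau^{-k-1}\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}j\sigma(e^{j\tau}x).$$
For each $\tau\neq0$, the expression under the limit is a centered network with $h=k+2$ units. For small $\tau$, it has the same signs as $\phi^{(k)}$ at the finitely many points that witness the sign changes. Its positive region then has at least $kV/8$ components. Since $V$ was arbitrary, the theorem follows. ■

### G. Further Comments on the Limits of the Results

The excess over $h^n$ proved here is a power of a logarithm. It refutes the order proposed in [1], but it is compatible with an upper bound such as $O(h^{n+1})$. Nothing in this paper improves the general Pfaffian upper bounds, for either shallow or deep networks.

Corollary 1 has two main restrictions. The inversion in Step 2 of the proof of Theorem 2 requires all units to share a center. The use of Jensen's formula requires a margin, because we have no lower bound on the network over an interval where the terms of (1) nearly cancel. We conjecture that neither these restrictions nor the one on the spread is needed, so that the largest number of components of a shallow tanh network with one input is $\Theta(h\ln h)$.
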